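\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mD}{\mathbb{D}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}

\title{Feedback Models of Low Rank Time Series\\ with Nonrational Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank-deficient stationary process with a rational spectral density is known to admit an internally stable feedback model whose forward channel is deterministic. We determine how far this result extends to general purely nondeterministic processes. Let $\omega\geq0$ be nondecreasing, with $\omega(e^s)$ convex in $s$. We prove that the model exists for every process whose $n$-step predictor has root mean square $O(e^{-\omega(n)})$ if and only if $\sum\omega(n)n^{-3/2}=\infty$, and that the feedback channel can then be taken rational. Thus the rate $e^{-n^\alpha}$ suffices exactly when $\alpha\geq1/2$. For covariances the threshold is different: exponential decay suffices, and no subexponential rate does. When a model exists, we show that its feedback channel can be chosen stable if and only if a uniform parity interlacing condition holds. The proof extends a strong stabilization theorem for real $H^\infty$ functions from scalars to matrices.
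\end{abstract}

\begin{IEEEkeywords}
rank-deficient processes, feedback models, internal stability, quasianalyticity, strong stabilization
\end{IEEEkeywords}

\section{Introduction}

This paper is concerned with stationary vector processes whose spectral density is singular but not necessarily rational. Singular spectra occur in dynamic networks with fewer noise sources than nodes \cite{CaoLi} and in the common component of a dynamic factor model \cite{Gersing}. Rationality amounts to assuming a finite-dimensional state. Outside parametric modeling it is more natural to assume only that the influence of the remote past dies out at some rate.

Let $\{\zeta(t),t\in\mathbb{Z}\}$ be a real, zero-mean, purely nondeterministic (p.n.d.) stationary process of dimension $p$, whose spectral density $\Phi$ has rank $m$ almost everywhere, $1\leq m<p$. After a reordering of the components, write
\begin{equation}\label{part}
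\zeta=\begin{bmatrix}u\\y\end{bmatrix},\qquad
\Phi=\begin{bmatrix}\Phi_u&\Phi_{uy}\\ \Phi_{yu}&\Phi_y\end{bmatrix}.
\end{equation}
We call the partition \emph{admissible} if $u$ has dimension $m$ and $\Phi_u$ is nonsingular a.e. Cao, Lindquist and Picci \cite[Theorem 2]{CLP} showed that, for rational $\Phi$, every admissible partition has an internally stable feedback model
\begin{subequations}\label{model}
\begin{align}
y&=Fu,\qquad F=\Phi_{yu}\Phi_u^{-1},\\
u&=Hy+r,
\end{align}
\end{subequations}
with a stationary input $r$ of full rank $m$. This model underlies the identification methods in \cite{CPL} and the network models in \cite{CaoLi}, both of which retain rationality.

The question studied here is which processes have such a model. Let $\Hb_t^-(\zeta)$ be the closed span of the components of $\zeta(\tau)$, $\tau\leq t$, and let
\begin{equation}\label{eps}
\varepsilon_n=\Big(\E\,\big|\E\{\zeta(n)\mid\Hb_0^-(\zeta)\}\big|^2\Big)^{1/2}
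\end{equation}
be the size of the linear $n$-step predictor. Being p.n.d.\ means that $\varepsilon_n\to0$, and rationality forces exponential decay. Our main result, Theorem~\ref{main}, locates the exact boundary. For nondecreasing $\omega\geq 0$ with $\omega(e^s)$ convex, the bound $\varepsilon_n=O(e^{-\omega(n)})$ guarantees the model \eqref{model} if and only if
\begin{equation}\label{div}
\sum_{n=1}^\infty\frac{\omega(n)}{n^{3/2}}=\infty .
\end{equation}
Under \eqref{div}, $H$ can be taken rational even when $F$ is not. If the bound is placed on the covariances instead, exponential decay is enough and no subexponential rate is (Theorem~\ref{cov}).

It is shown in \cite{CLP} that $F$ may be unstable for all partitions. We also settle the corresponding question for the other channel. Among processes having a model, Theorem~\ref{stableH} characterizes those for which $H$ can be chosen stable. In that case $r$ has the same past as $\zeta$, which is the innovation form assumed in \cite[Section 4]{CPL}.

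We build on several earlier results. That stabilizability over $H^\infty$ is equivalent to the existence of a coprime factorization is due to Inouye \cite{Inouye} and Smith \cite{Smith}. Our preliminary Theorem~\ref{crit} is a stochastic version of that fact. The exponent $3/2$ comes from the uniqueness theorems of Carleson, Salinas and Korenblum for functions smooth in the closed disc \cite{Carleson,Salinas,Korenblum}, and Pavlov \cite{Pavlov} found a similar square-root threshold for the finiteness of the discrete spectrum of non-selfadjoint Schr\"odinger operators. Stabilization by a stable controller was characterized for rational plants in \cite{YBL} and for a class of distributed plants in \cite{Staffans}. Over $H^\infty$ it was settled for complex coefficients by Treil \cite{Treil} and Quadrat \cite{Quadrat}, and for real scalar plants by Wick \cite{Wick}. We need the real matrix case. We know of no earlier proof, and derive it from the scalar one in Theorem~\ref{strong}.

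The paper is organized as follows. Section~\ref{sec:fb} gives an existence criterion and two lemmas for applying it. Section~\ref{sec:decay} establishes the two thresholds, and Section~\ref{sec:H} deals with the stability of $H$. Examples and conclusions follow in Sections~\ref{sec:ex} and \ref{sec:concl}. The longer proofs are in the appendix.

\section{Feedback representations}\label{sec:fb}

We write transfer functions in the lag variable $\lambda=z^{-1}$, and denote the open unit disc by $\mD$ and the unit circle by $\mT$. A function is \emph{real} if $f(\bar\lambda)=\overline{f(\lambda)}$. It is \emph{proper} if it is analytic at $0$, and \emph{strictly proper} if it also vanishes there. Let $\cS$ be the algebra of real functions in $H^\infty(\mD)$, and $A^\infty$ the subalgebra of functions whose derivatives all extend continuously to $\overline\mD$. Membership of a matrix in a function class is meant entrywise, and $\col(M,N)$ is $M$ stacked on $N$.

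A matrix in $\cS$ is called \emph{stable}. It is \emph{left invertible} if it has a stable left inverse, and \emph{unimodular} if it is also square. By the matrix corona theorem \cite{Fuhrmann}, a stable $G$ is left invertible if and only if its least singular value is bounded away from zero in $\mD$. (A complex left inverse $L$ is made real by averaging it with $\overline{L(\bar\lambda)}$.)

The Wold representation of $\zeta$ is
\begin{equation}
\zeta(t)=\sum_{n\geq0}W_nw(t-n),\qquad W(\lambda)=\sum_{n\geq0}W_n\lambda^n,
\end{equation}
where $w$ is normalized $m$-dimensional white noise with $\Hb^-_t(w)=\Hb^-_t(\zeta)$, and $\Phi=WW^*$ on $\mT$ \cite{Rozanov}. Equality of the pasts means that there are polynomial matrices $A_k$ with
\begin{equation}\label{outer}
A_kW\to I\quad\text{in }H^2 .
\end{equation}
Write $W=\col(W_u,W_y)$. The partition is admissible exactly when $\det W_u\not\equiv0$. Then $F=W_yW_u^{-1}$ is the unique filter with $y=Fu$, and it is meromorphic in $\mD$. We do not require it to be proper.

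A \emph{feedback model} consists of a real measurable $H$ on $\mT$ and a stationary process $r$ such that \eqref{model} holds in mean square and $P=(I-HF)^{-1}$ exists a.e. Then $r=P^{-1}u$ has full rank $m$. As in \cite{CLP}, the model is \emph{internally stable} if the closed loop transfer function
\begin{equation}\label{T}
T=\begin{bmatrix}I&-H\\-F&I\end{bmatrix}^{-1}
=\begin{bmatrix}P&PH\\FP&I+FPH\end{bmatrix}
\end{equation}
is stable.

\begin{lemma}\label{build}
Suppose $F=NM^{-1}$, where $G=\col(M,N)$ is stable and left invertible. Then there is an internally stable feedback model in which $H$ is essentially bounded on $\mT$ and proper, and strictly proper if $F$ is proper. If $G\in A^\infty$, then in addition $H$ can be taken rational with $T\in A^\infty$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:build}.
\end{IEEEproof}

On $\mT$, $\det W^*W$ is the product of the nonzero eigenvalues of $\Phi$, and its logarithm is integrable. For $\lambda\in\mD$ define
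\begin{equation}
\begin{split}
\Delta(\lambda)={}&\int_{-\pi}^{\pi}\frac{1-|\lambda|^2}{|e^{i\theta}-\lambda|^2}\log\det (W^*W)(e^{i\theta})\frac{d\theta}{2\pi}\\
&-\log\det W(\lambda)^*W(\lambda).
\end{split}
\end{equation}
For a process of full rank, $\Delta\equiv0$ by Szeg\H{o}'s formula. In our setting it measures the failure of that formula.

\begin{theorem}\label{crit}
An admissible partition has an internally stable feedback model if and only if $\Delta$ is bounded in $\mD$. In particular, existence does not depend on the partition.
\end{theorem}

\begin{IEEEproof}
By the factorization theorem of Wiener and Masani \cite{WM}, $W^*W=K^*K$ on $\mT$, where $K\in H^2$ is real, $m\times m$, and has outer determinant. The entries of $K^{-1}$ lie in the Smirnov class $\mathcal N^+$ of quotients $f/g$ with $f,g\in H^\infty$ and $g$ outer. Recall that $\mathcal N^+\cap L^\infty=H^\infty$. Set
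\begin{equation}\label{G}
G=\col(M,N)=WK^{-1}.
\end{equation}
Then $G^*G=I$ on $\mT$, so $G$ is stable with $\|G\|\leq1$ in $\mD$. Moreover $F=NM^{-1}$, and $\det G^*G=e^{-\Delta}$ in $\mD$. By the corona theorem, $\Delta$ is bounded if and only if $G$ is left invertible. Sufficiency now follows from Lemma~\ref{build}.

Conversely, let $T$ be stable, and define on $\mT$
\begin{equation}\label{L}
L=M^{-1}P\begin{bmatrix}I&-H\end{bmatrix}.
\end{equation}
Then $LG=I$, and
\[
J:=GL=\begin{bmatrix}P&-PH\\FP&-FPH\end{bmatrix}
\]
is stable by \eqref{T}. Hence $L=G^*J$ is bounded. Choose a scalar outer $g\in H^\infty$ with $gK^{-1}\in H^\infty$. By \eqref{outer},
\[
gA_kJ=(A_kW)(gK^{-1})L\to gK^{-1}L\quad\text{in }L^2 .
\]
The left side is in $H^2$, and therefore so is $gK^{-1}L$. Thus $L\in\mathcal N^+\cap L^\infty$, so $L$ is a stable left inverse of $G$.
\end{IEEEproof}

The next two lemmas give a sufficient condition and an obstruction that are easier to check.

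\begin{lemma}\label{peel}
Suppose $F=V_yV_u^{-1}$, where $V=\col(V_u,V_y)\in A^\infty$ and $\det V_u$ has finitely many zeros in $\overline\mD$, each of finite order. Then $F=NM^{-1}$ with $\col(M,N)\in A^\infty$ of full column rank throughout $\overline\mD$, and hence left invertible.
\end{lemma}

\begin{IEEEproof}
Suppose $V(\lambda_0)c_0=0$ for some $\lambda_0\in\overline\mD$ and $c_0\neq0$, with $c_0$ real if $\lambda_0$ is. Scale $c_0$ so that some entry, say the $j$th, is $1$. Choose a real polynomial vector $c$ with $c(\lambda_0)=c_0$ and $j$th entry identically $1$, and let $q$ be the minimal real polynomial of $\lambda_0$.

For $f$ analytic in $\mD$ and smooth on $\overline\mD$ with $f(\lambda_0)=0$, the quotient
\[
\frac{f(\lambda)}{\lambda-\lambda_0}=\int_0^1f'(\lambda_0+t(\lambda-\lambda_0))\,dt
\]
is again smooth. Since $Vc$ vanishes at $\lambda_0$ and $\bar\lambda_0$, we get $Vc/q\in A^\infty$. Replace the $j$th column of $V$ by $Vc/q$. This leaves $V_yV_u^{-1}$ unchanged and divides $\det V_u$ by $q$. The number of zeros of $\det V_u$, counted with multiplicity, decreases, so the procedure terminates.
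\end{IEEEproof}

Given nonzero real $a,b\in H^2$ and normalized $m$-dimensional Gaussian white noise $\tilde w$, consider the $p$-dimensional process
\begin{equation}\label{ab}
\zeta=\col(a\tilde w_1,\,b\tilde w_1,\,\tilde w_2,\dots,\tilde w_m,\,0,\dots,0).
\end{equation}
It is p.n.d.\ of rank $m$.

\begin{lemma}\label{obstruct}
Suppose there are points $0<\lambda_k'<\lambda_k<1$ with $\lambda_k\to1$, $\lambda_k-\lambda_k'\leq(1-\lambda_k)^3$ and
\begin{equation}\label{zeros}
a(\lambda_k)=0\neq b(\lambda_k),\qquad b(\lambda_k')=0\neq a(\lambda_k').
\end{equation}
Then no admissible partition of \eqref{ab} has a feedback model with $T\in H^2$.
\end{lemma}

\begin{IEEEproof}
An admissible $u$ consists of one of the first two components together with $\tilde w_2,\dots,\tilde w_m$. Suppose it contains the first. Then $F_{11}=b/a$ and all other entries of $F$ vanish. Since $P=I+(PH)F$,
\[
a\,(FP)_{11}=bP_{11},\qquad a\,(P_{11}-1)=b\,(PH)_{11}
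\]
on $\mT$. If $T\in H^2$, these are identities in $H^1$ and hold in $\mD$. Thus $P_{11}(\lambda_k)=0$ and $P_{11}(\lambda_k')=1$. However, $|P_{11}'(x)|\leq\|P_{11}\|_2(1-x)^{-2}$ for $0<x<1$. This gives $1\leq\|P_{11}\|_2(1-\lambda_k)$ for all $k$, a contradiction. For the other partition the values $0$ and $1$ are interchanged.
\end{IEEEproof}

\section{How much decay is needed}\label{sec:decay}

\subsection{Decay of the predictor}

A \emph{rate} is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(e^s)$ is convex in $s\in\mR$. In the Frobenius norm we have $\varepsilon_n^2=\sum_{k\geq n}\|W_k\|^2$. If $\zeta$ is any one-sided moving average of a normalized white noise $\tilde w$, then $\Hb_0^-(\zeta)\subset\Hb_0^-(\tilde w)$, so $\varepsilon_n^2$ is at most the corresponding tail sum of that moving average. The hypothesis below can therefore be checked on any causal spectral factor.

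\begin{theorem}\label{main}
Let $\omega$ be a rate and $1\leq m<p$.
\begin{enumerate}
\item[(a)] Suppose \eqref{div} holds. Let $\zeta$ be p.n.d.\ of dimension $p$ and rank $m$, with $\varepsilon_n=O(e^{-\omega(n)})$. Then every admissible partition has an internally stable feedback model \eqref{model} with $H$ rational and proper, and $T\in A^\infty$. If $F$ is proper, $H$ can be taken strictly proper.
\item[(b)] Suppose \eqref{div} fails. Then there is a Gaussian p.n.d.\ process of dimension $p$ and rank $m$, with $\varepsilon_n\leq e^{-\omega(n)}$ for all $n\geq1$, for which no admissible partition has an internally stable feedback model. This remains so if $T$ is only required to belong to $H^2$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) The slope of the convex function $\omega(e^s)$ is unbounded, since otherwise $\omega(x)=O(\log x)$ and \eqref{div} would fail. Hence
\begin{equation}\label{superlog}
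\omega(x)/\log x\to\infty ,
\end{equation}
and $\|W_n\|\leq\varepsilon_n$ gives $W\in A^\infty$. Write $\det W_u=\sum d_n\lambda^n$. Each $d_n$ is a signed sum of products of $m$ coefficients whose indices add up to $n$, and one index in each product is at least $n/m$. As $\sum\|W_k\|<\infty$, it follows that
\begin{equation}\label{dn}
|d_n|\leq Ce^{-\omega(n/m)} .
\end{equation}
By Lemma~\ref{quasi} in Appendix~\ref{app:quasi}, $\det W_u$ has finitely many zeros in $\overline\mD$, each of finite order. Now apply Lemma~\ref{peel} with $V=W$, and then Lemma~\ref{build}.

(b) See Appendix~\ref{app:main}.
\end{IEEEproof}

The rational case is contained in part (a), with $\omega(x)=cx$ for a small $c>0$. More generally, $\omega(x)=cx^\alpha$ with $c,\alpha>0$ satisfies \eqref{div} exactly when $\alpha\geq1/2$. A rate equal to $\sqrt x/(\log x)^\beta$ for large $x$ satisfies it exactly when $\beta\leq1$. Note that $\Phi$ is allowed to lose rank at points of $\mT$, and $F$ to have poles there.

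\subsection{Decay of the covariances}

Let $\Gamma_n=\E\{\zeta(t+n)\zeta(t)'\}$. One might expect the same threshold for $\Gamma_n$, or a milder one when $\Phi$ is well conditioned on its range. This is not the case.

\begin{theorem}\label{cov}
Let $1\leq m<p$.
\begin{enumerate}
\item[(a)] If $\zeta$ is p.n.d.\ of dimension $p$ and rank $m$, and $\|\Gamma_n\|=O(e^{-cn})$ for some $c>0$, then the conclusion of Theorem~\ref{main}(a) holds.
\item[(b)] Let $\omega(n)\geq0$ be any sequence with $\omega(n)/n\to0$. There is a Gaussian p.n.d.\ process of dimension $p$ with $\|\Gamma_n\|\leq e^{-\omega(n)}$ for all $n\geq0$, whose spectral density is continuous and of rank $m$ at every point of $\mT$, and for which no admissible partition has a feedback model with $T\in H^2$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) The density extends analytically to an annulus $\rho<|\lambda|<1/\rho$. The function
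\[
(\det\Phi_u)W_y-\Phi_{yu}(\operatorname{adj}\Phi_u)W_u
\]
is analytic in $\rho<|\lambda|<1$ and has nontangential limit zero a.e.\ on $\mT$. By the Luzin--Privalov uniqueness theorem it vanishes identically. Hence $\Phi_{yu}\Phi_u^{-1}$ continues $F$ meromorphically from $\mD$ to $|\lambda|<1/\rho$. There is then a nonzero real polynomial $q$ such that $qF$ is analytic in a neighborhood of $\overline\mD$. Apply Lemma~\ref{peel} with $V=\col(qI,qF)$, and then Lemma~\ref{build}.

(b) See Appendix~\ref{app:cov}.
\end{IEEEproof}

\begin{remark}
For the process in part (b), no stable filter maps $\zeta$ to its innovation $w$. Indeed, $W$ is stable because $\Phi$ is bounded, and a stable left inverse would yield a model by Lemma~\ref{build}. By contrast, a continuous and everywhere nonsingular density always has a stable whitening filter \cite{WM}.
\end{remark}

\section{When $H$ can be chosen stable}\label{sec:H}

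We begin with a result on stable matrices. Its scalar case is Wick's theorem \cite{Wick}.

\begin{theorem}\label{strong}
Let $\col(M,N)$ be stable and left invertible, with $M$ square. There is a stable $H$ such that $M-HN$ is unimodular if and only if, for some $\delta>0$, $\det M$ is either positive throughout or negative throughout the set
\begin{equation}\label{small}
\{x\in(-1,1):\|N(x)\|\leq\delta\}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:strong}.
\end{IEEEproof}

\begin{theorem}\label{stableH}
Suppose $\Delta$ is bounded, and fix an admissible partition. The following are equivalent.
\begin{enumerate}
\item[(i)] There is an internally stable feedback model with $H$ stable.
\item[(ii)] There is an internally stable feedback model with $H$ essentially bounded on $\mT$ and $\Hb_t^-(r)=\Hb_t^-(\zeta)$.
\item[(iii)] For some $\delta>0$, $\det W_u$ has the same sign at all $x\in(-1,1)$ where $F$ is analytic and $\|F(x)\|\leq\delta$.
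\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $G$ be given by \eqref{G}; it is left invertible. For an internally stable model put $D=M-HN$. Then $P=MD^{-1}$, and the stable function \eqref{L} is
\begin{equation}\label{LD}
L=D^{-1}\begin{bmatrix}I&-H\end{bmatrix}.
\end{equation}

If $H$ is stable, then $r=u-Hy$ and $\zeta=\col(P,FP)r$ are stable filters of each other, so (i) implies (ii). Under (ii), the relation $r=DKw$ shows that $DK\in H^2$. Hence $D\in\mathcal N^+\cap L^\infty$, and $[\,I\;\;{-H}\,]=DL$ is stable. Thus (ii) implies (i).

Next, (i) holds if and only if $D$ is unimodular for some stable $H$. Necessity is read from \eqref{LD}. For sufficiency, note that the blocks
\begin{equation}\label{blocks}
P=MD^{-1},\qquad FP=ND^{-1}
\end{equation}
are stable, and hence so is all of \eqref{T}.

It remains to compare (iii) with Theorem~\ref{strong}. We have $\det W_u=\det M\det K$, and $\det K$ has no zeros in $\mD$. Since $N=FM$ and $\|M\|\leq1$, the bound $\|F(x)\|\leq\delta$ implies $\|N(x)\|\leq\delta$. Conversely, let $c>0$ be a lower bound for the singular values of $G$ in $\mD$. If $\|N(x)\|\leq\delta\leq c/2$, then $\|M(x)^{-1}\|\leq2/c$, so $F$ is analytic at $x$ and $\|F(x)\|\leq2\delta/c$. The two sign conditions are therefore equivalent.
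\end{IEEEproof}

The zeros of $\det W_u$ in $\mD$ are the poles of $F$, with their multiplicities. So (iii) says that $F$ has an even number of real poles between any two real points at which it is small. The classical parity interlacing condition \cite{YBL} only involves points at which $F$ vanishes.

Unlike existence, condition (iii) depends on the coordinates. For $p\geq3$ and under our decay hypotheses, a generic static rotation removes the obstruction.

\begin{corollary}\label{generic}
Let $p\geq3$, and let $\zeta$ satisfy the hypotheses of Theorem~\ref{main}(a) or Theorem~\ref{cov}(a). For almost every orthogonal matrix $O$, every choice of $m$ components of $O\zeta$ is admissible and has an internally stable feedback model in which $F$ is proper, $H$ is a polynomial in $\lambda$ with $H(0)=0$, and $\Hb_t^-(r)=\Hb_t^-(\zeta)$.
\end{corollary}

\begin{IEEEproof}
In both cases Lemma~\ref{peel} gave a $G\in A^\infty$ of full column rank on $\overline\mD$ whose columns span the range of $\Phi$ a.e. As $x$ runs through $[-1,1]$, the range of $G(x)$ traces a smooth curve in the Grassmannian of $m$-planes in $\mR^p$. That manifold has dimension $m(p-m)\geq2$, so the curve is a null set.

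Fix a choice of $m$ components, and write $OG=\col(M,N)$ accordingly. For almost every $O$, the rotated curve misses the coordinate plane of these components, which means that $N(x)\neq0$ on $[-1,1]$. Also $\det M(0)\neq0$ for almost every $O$, so the partition is admissible and $F$ is proper. There are only finitely many choices to consider.

The matrix $\col(M,\lambda N)$ has full column rank on $\overline\mD$, and $xN(x)$ is small only near $x=0$. By Theorem~\ref{strong}, $D_1=M-\lambda H_1N$ is unimodular for some stable $H_1$. As $\rho\uparrow1$, the function $M(\lambda)-\lambda H_1(\rho\lambda)N(\lambda)-D_1(\rho\lambda)$ tends uniformly to zero, while $D_1(\rho\lambda)^{-1}$ stays bounded. We may therefore replace $H_1$ by $H_1(\rho\lambda)$, and then by a Taylor polynomial of it, without losing unimodularity. Take $H=\lambda H_1$. Stability of $T$ follows from \eqref{blocks}, and equality of the pasts follows as in Theorem~\ref{stableH}.
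\end{IEEEproof}

\section{Examples}\label{sec:ex}

In both examples $p=2$, $m=1$ and $\zeta=\col(a,b)w$. The column $\col(a,b)$ is left invertible, so it is the Wold factor and an internally stable model exists.

\subsection{Example 1: no choice of coordinates gives a stable $H$}

Let
\[
a=1-10\lambda^2+5\lambda^4,\qquad b=5\lambda-10\lambda^3+\lambda^5 .
\]
Since $a\pm ib=(1\pm i\lambda)^5$, these polynomials have no common zero. For $x\in(-1,1)$ the argument of the plane vector $(a(x),b(x))$ is $5\arctan x$, which sweeps an interval of length $5\pi/2$. After any orthogonal transformation, the argument still passes through two consecutive multiples of $\pi$. At these points $F$ vanishes and $W_u$ has opposite signs. By Theorem~\ref{stableH}, no partition of any $O\zeta$ admits a stable $H$. Thus Corollary~\ref{generic} fails for $p=2$, even for rational spectra.

\subsection{Example 2: classical parity interlacing is not enough}

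Let $s=\log\frac{1+\lambda}{1-\lambda}$, so that $|\operatorname{Im}s|<\pi/2$ in $\mD$, and put
\[
a=\cos s,\qquad b=\sin^2s+\tfrac14(1-\lambda^2).
\]
Both functions are stable, and $a^2+b=1+\frac14(1-\lambda^2)$ is invertible in $\cS$. For $u=\zeta_1$, the function $F=b/a$ has no zero in $(-1,1)$, so the classical condition is vacuous there. However, at the points $s=k\pi$ we have $F\to0$ and $a=(-1)^k$. Hence no stable $H$ exists. The need for uniformity in the scalar case was observed by Mortini and by Mikkola; see \cite{Wick}.

\section{Conclusion}\label{sec:concl}

For p.n.d.\ processes of low rank, the feedback representation of \cite{CLP} holds well beyond rational spectra, but not universally. Among the rates considered here, a bound on the predictor guarantees it exactly when \eqref{div} holds, and a finite-dimensional feedback channel then suffices. Exponential decay of the covariances also guarantees it, while no subexponential rate does. These thresholds concern classes of processes. For an individual process, existence is decided by the boundedness of $\Delta$, and the possibility of a stable feedback channel by uniform parity interlacing.

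\appendix

\subsection{Proof of Lemma~\ref{build}}\label{app:build}

Choose stable $X,Y$ with $XM+YN=I$. If $F$ is proper, then $M^{-1}=X+YF$ is analytic at $0$. In that case $\col(M,\lambda N)$ also satisfies the corona condition, so we may take $Y(0)=0$.

Suppose for the moment that $X(0)$ is nonsingular and $X^{-1}$ is essentially bounded on $\mT$. Then $H=-X^{-1}Y$ is bounded on $\mT$ and proper, and strictly proper if $Y(0)=0$. In particular $r=u-Hy$ is a well-defined stationary process. Since $I-HF=X^{-1}M^{-1}$, we obtain the familiar formula
\begin{equation}\label{Tformula}
T=\begin{bmatrix}MX&-MY\\NX&I-NY\end{bmatrix},
\end{equation}
which is stable.

It remains to arrange the two properties of $X$. Fix $\kappa>0$. At almost every $\lambda\in\mT$, at least one of the $m+1$ intervals $(2j\kappa,(2j+2)\kappa)$, $0\leq j\leq m$, contains the modulus of no eigenvalue of $X(\lambda)$. Let $\sigma(\lambda)$ be the midpoint of the first such interval. Then $\sigma$ is measurable, $\sigma(\bar\lambda)=\sigma(\lambda)$, and $\kappa\leq\sigma\leq(2m+1)\kappa$. Let $h\in\cS$ be outer with $|h|=\sigma$ on $\mT$. Every eigenvalue of $\tilde X=X+hI$ has modulus at least $\kappa$ a.e.\ on $\mT$, so $\tilde X^{-1}$ is bounded there. Adding a sufficiently small real multiple of $I$ preserves this and makes $\tilde X(0)$ nonsingular. For small $\kappa$, the matrix $D=\tilde XM+YN$ is close to $I$ and hence unimodular. The pair $D^{-1}\tilde X$, $D^{-1}Y$ has all the required properties.

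Now let $G\in A^\infty$. By uniform continuity of $G$,
\[
X(\rho\lambda)M(\lambda)+Y(\rho\lambda)N(\lambda)\to I
\]
uniformly as $\rho\uparrow1$. Truncating Taylor series gives real polynomial matrices $\tilde X,\tilde Y$, with $\tilde Y(0)=Y(0)$, such that $D=\tilde XM+\tilde YN$ satisfies $\|D-I\|_\infty<1/2$. Add a small multiple of $I$ to $\tilde X$ to make $\tilde X(0)$ nonsingular. Then dilate $\tilde X$ slightly so that $\det\tilde X$ has no zeros on $\mT$. Both changes can be made small enough to keep the bound on $D$. Then $D^{-1}\in A^\infty$, and the pair $D^{-1}\tilde X$, $D^{-1}\tilde Y$ gives the rational function $H=-\tilde X^{-1}\tilde Y$. By \eqref{Tformula}, $T\in A^\infty$.

\subsection{A uniqueness lemma}\label{app:quasi}

The next lemma is a version of the classical results in \cite{Carleson,Salinas,Korenblum}. We prove it by the cosine substitution known from the Stieltjes moment problem. We use the Denjoy--Carleman theorem in the following form \cite[Theorem 19.11]{Rudin}. Let $\mu_k>0$ be log-convex, let $\theta(t)=\sup_{k\geq0}t^k/\mu_k$, and suppose $\int_1^\infty t^{-2}\log\theta(t)\,dt=\infty$. If $g\in C^\infty(\mR)$ satisfies $\|g^{(k)}\|_\infty\leq C\mu_k$ and $g^{(k)}(0)=0$ for all $k\geq 0$, then $g\equiv0$.

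\begin{lemma}\label{quasi}
Let $\omega$ be a rate satisfying \eqref{div}, and let $d=\sum d_n\lambda^n\not\equiv0$ satisfy \eqref{dn}. Then $d$ has finitely many zeros in $\overline\mD$, each of finite order.
\end{lemma}

\begin{IEEEproof}
By \eqref{superlog}, $d$ is smooth on $\overline\mD$. By Taylor's formula, all derivatives of $d$ vanish at any accumulation point of its zeros. So it suffices to exclude a zero $\lambda_0$ of infinite order, which would have to lie on $\mT$. At such a point, $\sum_nd_n\lambda_0^nn^k=0$ for all $k\geq0$. Hence
\[
g(x)=\sum_{n\geq0}d_n\lambda_0^n\cos(x\sqrt n)
\]
satisfies $g^{(k)}(0)=0$ for all $k$. Put
\[
\Omega(t)=\tfrac12\omega(t^2/m),\qquad \mu_k=\sup_{t\geq1}t^ke^{-\Omega(t)} .
\]
The $\mu_k$ are finite and log-convex. Since $|d_n|\leq Ce^{-2\Omega(\sqrt n)}$ and $\sum e^{-\Omega(\sqrt n)}<\infty$, we have $\|g^{(k)}\|_\infty\leq C'\mu_k$.

Fix $t_0\geq1$. Let $\kappa\geq0$ be a slope of the convex function $\Omega(e^s)$ at $s=\log t_0$, and let $k=\lfloor\kappa\rfloor$. For $t\geq1$,
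\[
t^ke^{-\Omega(t)}\leq t^\kappa e^{-\Omega(t)}\leq t_0^\kappa e^{-\Omega(t_0)}\leq t_0^{k+1}e^{-\Omega(t_0)} .
\]
Therefore $\log\theta(t_0)\geq\Omega(t_0)-\log t_0$. By \eqref{div} and monotonicity, $\int_1^\infty t^{-2}\Omega(t)\,dt=\infty$, so $g\equiv0$. Taking the mean value of $g(x)\cos(x\sqrt n)$ over $\mR$ gives $d_n=0$ for every $n$, a contradiction.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{main}(b)}\label{app:main}

Let $\mathcal Z$ be the vector space of real power series $f=\sum f_n\lambda^n$ such that $f_n=O(n^{-i}e^{-\omega(n)})$ for every $i$, and all derivatives of $f$ vanish at $\lambda=1$. On $\mathcal Z$ the norm $\|f\|_\omega=\sum|f_n|e^{\omega(n)}$ is finite.

\emph{Step 1: $\mathcal Z$ is nontrivial.} We use a product of the type introduced by Ingham \cite{Ingham}. Since \eqref{div} fails and $\omega$ is monotone, $\sum_l2^{-l}\omega(4^{l+1})<\infty$. Put $\nu_l=\lceil\omega(4^{l+1})\rceil+l^2$, choose $l_0$ with $e\sum_{l\geq l_0}2^{-l}\nu_l<\pi$, and define
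\[
\chi(t)=\prod_{l\geq l_0}\left(\frac{\sin(e2^{-l}t)}{e2^{-l}t}\right)^{\nu_l}.
\]
For $2^l\leq|t|\leq2^{l+1}$ with $l\geq l_0$, the $l$th factor gives
\begin{equation}\label{chi}
|\chi(t)|\leq e^{-\nu_l}\leq e^{-\omega(t^2)-l^2}.
\end{equation}
Now $\chi$ is the characteristic function of a sum of independent uniform variables. This sum has a smooth density supported in a compact subset of $(-\pi,\pi)$. The periodic extension of the density is $\frac1{2\pi}\sum_j\chi(j)e^{-ijx}$, and it vanishes near $x=\pi$. Differentiating there, we get
\[
\sum_{j\in\mathbb Z}(-1)^j\chi(j)j^{2k}=0,\qquad k\geq0 .
\]
Together with \eqref{chi}, this shows that $\varphi(\lambda)=\sum_{j\in\mathbb Z}(-1)^j\chi(j)\lambda^{j^2}$ belongs to $\mathcal Z$. Also $\varphi(0)=1$.

\emph{Step 2: $\mathcal Z$ is closed under division by $1-\lambda$.} For $f\in\mathcal Z$, the $n$th coefficient of $f/(1-\lambda)$ is $\sum_{k\leq n}f_k=-\sum_{k>n}f_k$. It has the required decay because $\omega$ is nondecreasing. The zero at $1$ still has infinite order, since $f(x)=O((1-x)^i)$ for every $i$ as $x\uparrow1$.

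\emph{Step 3: inserting zeros.} Start from $a^{(0)}=b^{(0)}=\varphi$ and $\tau_0=1$, and define
\begin{align*}
a^{(k)}&=a^{(k-1)}\Big(1-\frac{\tau_k}{1-\lambda}\Big),\\
b^{(k)}&=b^{(k-1)}\Big(1-\frac{\tau_k+\tau_k^3}{1-\lambda}\Big).
\end{align*}
By Step 2 these functions lie in $\mathcal Z$. We can thus choose $0<\tau_k\leq\tau_{k-1}/4$ so small that both increments have $\|\cdot\|_\omega$-norm at most $2^{-k}$. We can also ensure that $\varphi$ does not vanish at $\lambda_k=1-\tau_k$ or at $\lambda_k'=\lambda_k-\tau_k^3$, since its zeros in $\mD$ are isolated. The sequences converge in norm to
\[
a=\varphi\prod_{k\geq1}\frac{\lambda_k-\lambda}{1-\lambda},\qquad
b=\varphi\prod_{k\geq1}\frac{\lambda_k'-\lambda}{1-\lambda}.
\]
The products converge absolutely in $\mD$, and the points $\lambda_k,\lambda_k'$ are all distinct. Hence \eqref{zeros} holds.

Scale $a$ and $b$ so that $\|a\|_\omega+\|b\|_\omega\leq1$. For $n\geq1$, the process \eqref{ab} then satisfies
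\[
\varepsilon_n\leq\sum_{k\geq n}(|a_k|+|b_k|)\leq e^{-\omega(n)},
\]
and Lemma~\ref{obstruct} completes the proof.

\subsection{Proof of Theorem~\ref{cov}(b)}\label{app:cov}

We use the classical device of poles with rapidly shrinking residues; cf.\ \cite{RossShapiro}. For $f$ on $\mT$ let
\[
\|f\|_*=\|f\|_\infty+\sup_{n\in\mathbb Z}|\hat f(n)|e^{\omega(|n|)} .
\]
Since $\omega(n)=o(n)$, this norm is finite for every rational function without poles on $\mT$. Put $\lambda_k=1-4^{-k}$ for $k\geq1$, $f_0=1$, and
\[
f_k=f_{k-1}\Big(1+\frac{\eta_k}{\lambda-\lambda_k}\Big).
\]
On $\mT$, both $f_k-f_{k-1}$ and $|f_k|^2-|f_{k-1}|^2$ are polynomials in the real parameter $\eta_k$ without constant term, and their coefficients have finite norm. Choose $0<\eta_k\leq(1-\lambda_k)^3$ so small that both have norm at most $2^{-k}$. Then $f_k$ converges uniformly on $\mT$ to a continuous $f$, with $\|f\|_*$ and $\|\,|f|^2\|_*$ finite.

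Let $a$ be the real Blaschke product with simple zeros $\lambda_k$. The functions $af_k$ are stable and converge uniformly to a stable $b$, with $b=af$ on $\mT$. The points $\lambda_k'=\lambda_k-\eta_k$ satisfy $\lambda_{k-1}<\lambda_k'<\lambda_k$, where $\lambda_0=0$. So $b(\lambda_k')=0\neq a(\lambda_k')$. Moreover,
\[
b(\lambda_k)=a'(\lambda_k)f_{k-1}(\lambda_k)\,\eta_k\prod_{j>k}\Big(1+\frac{\eta_j}{\lambda_k-\lambda_j}\Big)\neq0,
\]
because the product converges absolutely and no factor vanishes. Thus Lemma~\ref{obstruct} applies to \eqref{ab}. The spectral density of this process is
\[
\Phi=\diag\left(\begin{bmatrix}1&\bar f\\ f&|f|^2\end{bmatrix},\,I_{m-1},\,0\right),
\]
which is continuous and has rank $m$ everywhere. Its Fourier coefficients are $O(e^{-\omega(|n|)})$. Multiplying $\zeta$ by a small constant gives the stated bound and does not change $F$.

\subsection{Proof of Theorem~\ref{strong}}\label{app:strong}

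If $M-HN$ is unimodular, its determinant has constant sign on $(-1,1)$ and is bounded away from zero. For small $\delta$, $\det M$ has the same sign on \eqref{small}. This proves necessity.

For sufficiency we may assume that the sign is positive, after changing the sign of one column of $\col(M,N)$ if necessary. Lemma~\ref{axis} below gives a stable $H_0$ for which $\det(M-H_0N)$ is bounded away from zero on $(-1,1)$. Lemma~\ref{reduce}, applied to the left invertible matrix $\col(M-H_0N,N)$, then finishes the proof. Throughout, $M$ is $m\times m$.

\begin{lemma}\label{axis}
Let $\col(M,N)$ be stable and left invertible, with $\det M>0$ on \eqref{small}. Then there is a stable $H_0$ with $\inf_{(-1,1)}\det(M-H_0N)>0$.
\end{lemma}

\begin{IEEEproof}
The variable $s=\log\frac{1+\lambda}{1-\lambda}$ maps $\mD$ onto the strip $|\operatorname{Im}s|<\pi/2$ and $(-1,1)$ onto $\mR$. By Cauchy's estimate, the pair $\kappa(s)=(M,N)$ is a bounded Lipschitz function of $s\in\mR$. Let $\cK$ be the closure of its range, a compact set. For $\kappa=(A,B)\in\cK$ and a real matrix $Z$, put $d(\kappa,Z)=\det(A-ZB)$.

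\emph{Step 1: for each $\kappa\in\cK$, the open set $\{Z:d(\kappa,Z)>0\}$ is nonempty and connected.} By left invertibility, $\col(A,B)$ is injective. If $B=0$, then $\det A\neq0$, and $\det A\geq0$ by the hypothesis. So every $Z$ belongs to the set.

If $B$ has rank $k\geq1$, take a basis of $\mR^m$ whose first $m-k$ vectors span $\ker B$. Their images under $A$ are independent; complete these to a second basis with the same orientation. In these bases,
\[
A-ZB=\begin{bmatrix}I&*\\0&S(Z)\end{bmatrix},
\]
where $Z\mapsto S(Z)$ is an affine map onto $\mR^{k\times k}$. Our set is the preimage of the connected set $\{S:\det S>0\}$, and the claim follows.

\emph{Step 2: a Lipschitz choice of $Z$.} By compactness there are $Z_1,\dots,Z_l$ and $c_1>0$ with $\max_id(\kappa,Z_i)\geq2c_1$ on $\cK$. Let $\cK_{ij}$ be the compact subset of $\cK$ on which both $d(\kappa,Z_i)\geq c_1$ and $d(\kappa,Z_j)\geq c_1$. By Step 1, each $\kappa\in\cK_{ij}$ has a piecewise linear path $\gamma$ on $[0,1]$, from $Z_i$ to $Z_j$, with $\min_td(\kappa,\gamma(t))>0$. This minimum is continuous in $\kappa$. So there are a finite family of paths and $c>0$ such that, for all $i,j$ and $\kappa\in\cK_{ij}$, some path in the family joins $Z_i$ to $Z_j$ and satisfies $d(\kappa,\gamma(t))\geq2c$ for all $t$.

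Choose $\tau>0$ such that
\[
|d(\kappa(s),Z)-d(\kappa(s'),Z)|\leq\min(c,c_1)
\]
whenever $|s-s'|\leq\tau$ and $Z$ is one of the $Z_i$ or lies on one of these paths. For $n\in\mathbb Z$ pick $i_n$ with $d(\kappa(n\tau),Z_{i_n})\geq2c_1$. Then $\kappa(n\tau)\in\cK_{i_ni_{n+1}}$; let $\gamma_n$ be the corresponding path. Define $Z(s)=\gamma_n(s/\tau-n)$ on $[n\tau,(n+1)\tau]$. This function is bounded and Lipschitz, because only finitely many paths occur, and $d(\kappa(s),Z(s))\geq c$ on $\mR$.

\emph{Step 3: an analytic choice.} The convolution of $Z$ with a Gaussian density is entire, real on $\mR$, and bounded in the strip. As the variance tends to zero, it converges to $Z$ uniformly on $\mR$. For small variance it therefore defines a stable $H_0$ with $\det(M-H_0N)\geq c/2$ on $(-1,1)$.
\end{IEEEproof}

The last lemma uses three published facts about $\cS$.
\begin{enumerate}
\item[(F1)] If $\col(f,g)\in\cS^2$ is left invertible and, for some $\delta>0$, $f$ has constant sign on $\{x\in(-1,1):|g(x)|<\delta\}$, then $f+vg$ is invertible in $\cS$ for some $v\in\cS$ \cite[Theorem 0.3]{Wick}.
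\item[(F2)] The left invertible columns are dense in $\cS^2$, that is, $\cS$ has topological stable rank two \cite{MW}.
\item[(F3)] Every left invertible stable column is the first column of a unimodular matrix \cite{MS}.
\end{enumerate}

\begin{lemma}\label{reduce}
Let $\col(M,N)$ be stable and left invertible, with $\inf_{(-1,1)}|\det M|>0$. Then $M-HN$ is unimodular for some stable $H$.
\end{lemma}

\begin{IEEEproof}
Let $XM+YN=I$ with $X,Y$ stable. We use induction on $m$. For $m=1$, apply (F1) to $f=M$ and $g=YN$, and take $H=-vY$.

Let $m\geq2$. Denote the first column of $M$ by $a$, the first rows of $X$ and $Y$ by $X_1$ and $Y_1$, and the first entry of $Y_1N$ by $\beta$. Then $X_1a+\beta=1$. By (F2), applied to two entries of $a$, there are arbitrarily small stable columns $\eta$ with $a+\eta$ left invertible. Put $v=(I+\eta X_1)^{-1}\eta$. As in the standard comparison of the two stable ranks,
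\[
a+v\beta=(I+\eta X_1)^{-1}(a+\eta).
\]
Thus $\tilde M=M+vY_1N$ has a left invertible first column. For small $\eta$, $\det\tilde M$ is still bounded away from zero on $(-1,1)$.

By (F3), followed by elementary column operations, there are unimodular $U,V$ with $U\tilde MV=\diag(1,M_1)$. Write $NV=[\,N_0\;\;N_1\,]$, where $N_0$ is a single column. Since $\col(U\tilde MV,NV)$ is left invertible, so is $\col(M_1,N_1)$. Also $\det M_1=\det U\det V\det\tilde M$ is bounded away from zero on $(-1,1)$. By induction, $M_1-H_1N_1$ is unimodular for some stable $H_1$. With $H=U^{-1}\col(0,H_1)-vY_1$ we obtain
\[
U(M-HN)V=\begin{bmatrix}1&0\\-H_1N_0&M_1-H_1N_1\end{bmatrix},
\]
which is unimodular.
\end{IEEEproof}

\end{document}
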